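# Universal Variance Decay for Parameterized Quantum Circuits with Arbitrary Clifford Entanglers

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss variance of a circuit built from Clifford gates and Pauli rotations is governed by the light-cones of its observable. A Clifford entangler can shrink light-cones as well as enlarge them, so one may hope to postpone barren plateaus by choosing the entangler well. We prove that this hope fails. Let the entanglers be arbitrary Clifford circuits that connect all $n$ qubits, of any depth and range, and possibly different in every layer. If the single-qubit gates between them are Haar random, or consist of at least eight rotations with uniform angles, the variance of every Pauli observable after $d$ layers is $e^{-\Omega(\min\{d,n\})}$, with an absolute constant in the exponent. Up to that constant, no connected entangler outperforms a nearest-neighbour chain. For two rotations per qubit and product inputs, as in EfficientSU2, we prove the same bound up to a logarithmic factor in the exponent, which disappears at linear depth. We also show that the second-moment operator of every Clifford unitary, averaged over single-qubit gates, has a spectral gap bounded below by one absolute constant. Consequently, every connected Clifford entangler that does not conserve the parity of the Pauli weight yields an approximate 2-design in $O(n)$ layers.

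## 1 Introduction

A hardware-efficient ansatz alternates trainable single-qubit rotations with an entangling layer, which is usually a fixed circuit of CNOT or CZ gates. Most rigorous results on barren plateaus replace that layer by random gates forming local or global 2-designs [2–4]. Letcher, Woerner and Zoufal [1] removed this idealization. They bounded the loss variance in terms of the light-cones of Pauli strings at Clifford points of the circuit, which can be sampled classically.

Their analysis shows that the choice of entangler matters. A CNOT ladder can collapse a global observable onto one qubit, and they report an instance in which the variance fails to decrease as the circuit grows. They therefore propose designing ansätze whose light-cones stay small while the circuit remains expressive. We ask how much such a design can achieve:

> *Is there a Clifford entangler, however deep or non-local, that couples all qubits and keeps the variance inverse-polynomial beyond logarithmic depth?*

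There are $2^{\Theta(n^2)}$ candidates for each layer. An entangler need not have any geometry, and no randomness is available inside it.

We make two contributions. First, we show that light-cones grow linearly, with exponentially small failure probability, at a rate bounded below independently of the entanglers (Theorem 1). This answers the question negatively for sufficiently mixing single-qubit layers. For layers with only two rotations per qubit, it rules out every depth beyond $O(\log^2 n)$.

Second, we prove that no Clifford unitary has an almost conserved second moment. Every singular value of its locally averaged moment operator either equals one or is bounded away from one by an absolute constant (Theorem 2). For a fixed connected entangler, the variance therefore reaches $O(2^{-n})$ in $O(n)$ layers, for every input state and already with two rotations per qubit.

Section 2 fixes notation and reviews earlier work. Section 3 states the results, and Section 4 lists what remains open. Proofs are in Appendices A–C, and Appendix D discusses the assumptions.

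## 2 Background

### 2.1 Barren Plateaus

For a circuit $U$, an $n$-qubit state $\rho$ and an observable $H=\sum_P c_PP$ expanded in Pauli strings, the loss is $\mathcal L=\operatorname{Tr}(U\rho U^\dagger H)$. We write $\|c\|^2=\sum_{P\ne I}c_P^2$. The loss has a barren plateau if its variance is exponentially small in $n$.

As a function of any one Pauli rotation angle $\theta$, the loss has the form $a_0+a_1\cos\theta+a_2\sin\theta$. For independent uniform angles, the law of total variance then gives $\operatorname{Var}[\partial_\theta\mathcal L]\le\operatorname{Var}[\mathcal L]$. All our upper bounds therefore hold for partial derivatives too.

### 2.2 Pauli Strings

We identify Pauli strings modulo phases with $V=\mathbb F_2^{2n}$. The symplectic form $\langle P,Q\rangle$ equals one exactly when $P$ and $Q$ anticommute. The weight $|P|$ is the size of the support of $P$. The strings supported inside $S\subseteq[n]$ form a *coordinate subspace* $V_S$. A Clifford unitary $W$ acts through the symplectic map $\sigma_W(P)=W^\dagger PW$.

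For a function $f$ on $V$ and a set $K\subseteq V$, put $f(K)=\sum_{P\in K}f(P)$. Let $(A_Wf)(P)=f(\sigma_WP)$. Let $\Pi$ be the orthogonal projector in $\ell^2(V)$ onto functions that depend only on the support.

### 2.3 Related Work

The closest variance bound is due to Napp [4], who builds on the random walk of [5]. For two-qubit gates drawn from 2-designs, he bounds the variance of $P$ by
$$(4/3)^n(4/5)^{\lfloor d/r\rfloor}2^{-|P|}+(2^n+1)^{-1},$$
where every cut is crossed within $r$ layers. He removes the factor $(4/3)^n$ in one dimension. The walk exists because a random gate maps swap operators to nonnegative combinations of swap operators. For a fixed CZ gate, negative coefficients already appear.

Spectral gaps are known for Haar-random gates on general architectures, with a dependence on the number of layers needed to connect the qubits [6]. Yada et al. [7] transfer these to two-qubit ensembles that have their own gap, losing a factor exponential in that number. Gaps for a fixed two-qubit gate dressed with single-qubit gates are studied in [8, 9]. Baer and Haah [10] prove constant gaps in all moments for specific ensembles, including Haar brickwork circuits, and Li [11] obtains optimal design times for brickwork and all-to-all circuits. These works treat higher moments or give sharper constants for their models. To our knowledge, none gives a bound that is uniform over fixed many-qubit entanglers.

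Several of our ingredients have precedents. The Markov chain on supports is standard [12], as is the bound on an expectation value by Pauli weight [13]. Our inequality (2), which either adds or removes a qubit, resembles the steps used for random gates in [5, 11]. Our estimate for binary codes is in the spirit of Samorodnitsky's comparison of noise with erasures [14], and uses random contraction as in [15]. The distinction between odd and even Pauli generators goes back to [16]. It is part of the classification in [17], and related selection rules for fixed entanglers appear in [18].

## 3 Results

### 3.1 Main Theorem

We assume $n\ge2$ throughout.

**Definition 1 (Circuit class).** We consider circuits
$$U=R_dW_d\cdots R_1W_1R_0 .$$
Each *entangler* $W_t$ is an arbitrary product of fixed Clifford gates and rotations $e^{-i\theta P/2}$ about arbitrary Pauli strings. Each *rotation layer* $R_t$ applies to every qubit either a Haar-random gate, or $m\ge2$ rotations about the axes $X,Y,Z$ with consecutive axes distinct. All angles are uniform on $[-\pi,\pi]$, and all random choices are independent. A layer is *balanced* if every qubit receives a Haar-random gate or $m\ge8$ rotations.

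Without Haar-random gates, these circuits belong to the class of [1]. Following that work, let $\mathcal D$ be the distribution in which every angle is uniform on $\{0,\pi/2\}$. Under $\mathcal D$ we also replace each Haar-random gate by a uniform single-qubit Clifford gate. Then $U$ is a random Clifford circuit, and the *light-cone* of $P$ is $\Delta_P=|U^\dagger PU|$.

**Definition 2 (Connectivity).** A Clifford unitary $W$ *crosses* a set $S$ if $\sigma_WV_S$ is not a coordinate subspace. It is *connected* if it crosses every nonempty proper $S\subset[n]$. We define
$$\kappa_t=\min_{\emptyset\ne S\subsetneq[n]}\Pr_{\mathcal D}[W_t\text{ crosses }S],\qquad D=\min\Big\{n,\ \sum_{t=1}^d\kappa_t\Big\},$$
and call $D$ the *effective depth*.

Thus $W$ is connected unless, up to a permutation of the qubits, it is a tensor product. Fixed connected entanglers give $D=\min\{n,d\}$. Examples include pairwise and linear CNOT layers and CZ gates on any connected graph. Trainable $R_{ZZ}$ gates on a connected graph have $\kappa_t\ge1/2$ (Appendix D).

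**Theorem 1.** *Let $U$ be as in Definition 1, and let $\eta=7\times10^{-5}$.*

*(a) If the rotation layers are balanced, then every $P\neq I$ satisfies*
$$\mathbb E_{\mathcal D}\big[600^{-\Delta_P}\big]\le e^{-|P|-\eta D},$$
*and for every state $\rho$ and every observable,*
$$\operatorname{Var}[\mathcal L]\le\sum_{P\ne I}c_P^2\,\exp\Big(-\frac{|P|+\eta D}{17}\Big).$$

*(b) There is an absolute constant $\gamma>0$ such that, for arbitrary rotation layers, every product state $\rho$ and $D>0$,*
$$\operatorname{Var}[\mathcal L]\le3\|c\|^2\exp\Big(-\frac{\gamma D}{\ln(en/D)}\Big).$$

The following is immediate.

**Corollary 1.** *Suppose that $\|c\|^2\le\operatorname{poly}(n)$ and that every $\kappa_t$ is at least a positive constant. Inverse-polynomial variance requires $d=O(\log n)$ in case (a) and $d=O(\log^2n)$ in case (b). In both cases, $d=\Omega(n)$ produces a barren plateau.*

**Tightness.** For pairwise CNOT layers on a chain and $P=Z_1$, we have $\Delta_P\le1+4d$. With the zero input state and an initial $R_Y$ rotation, the variance is at least $4^{-1-4d}$ [1, Theorem 1 and Corollary 1]. For $d\le n$, the dependence on depth in part (a) is therefore optimal up to the constant in the exponent. Linear depth is also necessary for a barren plateau in this example, so that threshold is optimal for EfficientSU2 itself.

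**Generative models.** For the qGAN observable of [1], $\|c\|^2$ is the variance of the discriminator score over uniformly random bitstrings. Whenever that variance is polynomially bounded, Corollary 1 applies. The shallow generators assumed in [1] cannot be replaced by deep ones through a better choice of connected Clifford entangler.

**The main inequality.** Fix $p=0.336$ and $x=1.01$. Call $f:V\to[0,\infty)$ *balanced* if
$$f(a+Q)\le p\sum_{a'\in V_{\{i\}}\setminus0}f(a'+Q)$$
for every qubit $i$, every nonzero $a\in V_{\{i\}}$ and every $Q\in V_{[n]\setminus i}$. Nonnegative functions of the support are balanced, since $p\ge1/3$. Define
$$\|f\|_*=\max_{S\subseteq[n]}\,x^{-|S|}f(V_S).$$

**Lemma 1.** *For every balanced $f$, every Clifford unitary $W$ and every $S\subseteq[n]$,*
$$f(\sigma_WV_S)\le\|f\|_*\,x^{|S|}.$$
*If $W$ crosses $S$, the right-hand side may be multiplied by $1-\eta$.*

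A bound on coordinate subspaces thus extends to all their Clifford images, and strictly improves on those that are not coordinate subspaces. This replaces the positivity available for random gates. It is the only place where the proof of Theorem 1 examines the entangler.

### 3.2 A Universal Spectral Gap

The operator $T_W=\Pi A_W\Pi$ describes the second moments of $W$ placed between two layers of Haar-random single-qubit gates. Its largest singular values measure how well a function of the support of a uniformly random string predicts a function of the support of its image.

We say that $W$ *conserves parity* if $|\sigma_WP|\equiv|P|\pmod2$ for all $P$. For example, a layer of CZ gates conserves parity exactly when its graph has only even degrees.

**Theorem 2.** *There is an absolute constant $g>0$ such that, for every $n$ and every $n$-qubit Clifford unitary $W$, the operator $T_W$ has no singular value in $(1-g,1)$.*

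*If $W$ is connected and $n\ge3$, the singular vectors with singular value one are spanned by the indicator of the identity string, the constant function and, if $W$ conserves parity, the function $(-1)^{|P|}$.*

**Corollary 2.** *Let $n\ge3$, and let every entangler in Definition 1 be the same connected Clifford unitary $W$. For arbitrary rotation layers, every state $\rho$ and $d\ge1$,*
$$\operatorname{Var}[\mathcal L]\le\|c\|^2\big(2^{2-n}+2^{n/2}e^{-gd/12}\big).$$
*If $W$ does not conserve parity, the second-moment operator of $U$ is within $e^{-gd/12}$ of the Haar one in operator norm.*

By the standard conversion from operator norm [19], in the latter case $U$ is an $\varepsilon$-approximate unitary 2-design once $d\ge O(n+\log(1/\varepsilon))$, with a constant independent of $W$.

## 4 Conclusion and Outlook

Among connected Clifford entanglers separated by balanced rotation layers, ansatz design can improve the maximal depth with inverse-polynomial variance only by a constant factor over a chain. Going further requires giving up a hypothesis, such as connectivity, rotations about two axes on every qubit, or uniform independent initialization.

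Our results have three limitations. First, the constants are very small, and we have not evaluated $g$. The theorems settle scaling and leave room for useful design at practical sizes. Second, for layers of two to seven rotations we do not know whether the logarithm in Theorem 1(b) can be removed, so the worst-case threshold lies between $\log n$ and $\log^2n$. Third, the proofs use the linear action of Clifford gates on Pauli strings, and do not cover fixed non-Clifford entanglers or higher moments.

## References

[1] A. Letcher, S. Woerner, C. Zoufal, *Tight and efficient gradient bounds for parameterized quantum circuits*, arXiv:2309.12681.

[2] J. R. McClean et al., *Barren plateaus in quantum neural network training landscapes*, Nat. Commun. 9, 4812 (2018).

[3] M. Cerezo et al., *Cost function dependent barren plateaus in shallow parametrized quantum circuits*, arXiv:2001.00550.

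[4] J. Napp, *Quantifying the barren plateau phenomenon for a model of unstructured variational ansätze*, arXiv:2203.06174.

[5] A. M. Dalzell, N. Hunter-Jones, F. G. S. L. Brandão, *Random quantum circuits anticoncentrate in log depth*, PRX Quantum 3, 010333 (2022).

[6] D. Belkin et al., *Approximate t-designs in generic circuit architectures*, PRX Quantum 5, 040344 (2024).

[7] T. Yada, R. Suzuki, Y. Mitsuhashi, N. Yoshioka, *Non-Haar random circuits form unitary designs as fast as Haar random circuits*, arXiv:2504.07390.

[8] L. Kong, Z. Li, Z.-W. Liu, *Convergence efficiency of quantum gates and circuits*, arXiv:2411.04898.

[9] Y. Liang, H. Zhu, *iSWAP maximises the second-moment spectral gap in random quantum circuits*, arXiv:2607.29551.

[10] T. Baer, J. Haah, *Random unitary circuits with constant spectral gap*, arXiv:2607.20919.

[11] Z. Li, *Unstructured random circuits form unitary designs quickly*, arXiv:2612.28380.

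[12] W.-T. Kuo, A. A. Akhtar, D. P. Arovas, Y.-Z. You, *Markovian entanglement dynamics under locally scrambled quantum evolution*, Phys. Rev. B 101, 224202 (2020).

[13] A. Angrisani et al., *Classically estimating observables of noiseless quantum circuits*, arXiv:2409.01706.

[14] A. Samorodnitsky, *An upper bound on $\ell_q$ norms of noisy functions*, IEEE Trans. Inf. Theory 66 (2020).

[15] S. Khanna, A. Putterman, M. Sudan, *Code sparsification and its applications*, SODA 2024.

[16] M. J. Bremner, J. L. Dodd, M. A. Nielsen, D. Bacon, *Fungible dynamics: there are only two types of entangling multiple-qubit interactions*, Phys. Rev. A 69, 012313 (2004).

[17] G. Aguilar, S. Cichy, J. Eisert, L. Bittel, *Full classification of Pauli Lie algebras*, arXiv:2408.00081.

[18] J. Xu et al., *What fixed Clifford entanglers cannot learn: parity selection rules for data re-uploading circuits*, arXiv:2606.11673.

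[19] F. G. S. L. Brandão, A. W. Harrow, M. Horodecki, *Local random quantum circuits are approximate polynomial-designs*, Commun. Math. Phys. 346, 397 (2016).

## Appendix A: Proof of Lemma 1

Normalize $f$ so that $\|f\|_*\le1$. Put
$$q=0.484,\qquad b=\frac{1-q}{1-qx}=1.009468\ldots$$
Then $p\le q^{3/2}$ and $1<b<x$. We will also use
$$2p\sqrt b+\frac{1-2p}{x}=0.999926\ldots\le1-\eta,\qquad\frac{px^2+1-p}{b}=0.9973\ldots\le1-\eta.$$
We bound $f(K)$ for successively larger classes of subspaces $K\subseteq V$.

**(A) Binary codes.** Identify binary words with their supports. Let $G\ge0$ be a function on words with $\sum_{R\subseteq S}G(R)\le x^{|S|}$ for every $S$. For a binary linear code $C$, put
$$\Sigma(C,u)=\sum_{R\in C}u^{|R|}G(R).$$
We claim that
$$\Sigma(C,q^{3/2})\le b^{\dim C/2}.\tag{1}$$

Visit the coordinates in order. If every word of the current code vanishes at a coordinate, skip it. Otherwise, *mark* the coordinate with probability $q$, and with probability $1-q$ pass to the subcode that vanishes there. Let $C'$ be the final code and $j$ the number of marked coordinates. Three facts hold.

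1. A word $R\in C$ survives exactly when all its coordinates are marked, and none of them is skipped while it survives. Thus $\Pr[R\in C']=q^{|R|}$, and $\Sigma(C,qu)=\mathbb E\,\Sigma(C',u)$.
2. The code $C'$ is supported on the marked coordinates, so $\Sigma(C',1)\le x^j$.
3. Passing to the subcode lowers the dimension by one, and $qx+(1-q)/b=1$. Hence $\mathbb E[x^jb^{\dim C'}]=b^{\dim C}$.

Since $b\ge1$, these facts give $\Sigma(C,q)\le\mathbb E\,x^j\le b^{\dim C}$ for every code. We apply this bound to $C'$ and use the Cauchy–Schwarz and Jensen inequalities:
$$\Sigma(C,q^{3/2})=\mathbb E\,\Sigma(C',q^{1/2})\le\mathbb E\sqrt{\Sigma(C',1)\,\Sigma(C',q)}\le\mathbb E\sqrt{x^jb^{\dim C'}}\le b^{\dim C/2}.$$

**(B) Adding or removing one qubit.** For a subspace $K$ and a qubit $i$, let $e_i=\dim(K\cap V_{\{i\}})$, and let $r_i$ be the dimension of the projection of $K$ to qubit $i$. Then $0\le e_i\le r_i\le2$. Define
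$$K^+=K+V_{\{i\}},\qquad K^-=K\cap V_{[n]\setminus i},$$
which have dimensions $\dim K+2-e_i$ and $\dim K-r_i$. If $e_i\le1$, then
$$f(K)\le2^{e_i}p\,f(K^+)+(1-2^{e_i}p)\,f(K^-).\tag{2}$$

To see this, let $Q$ range over the projection of $K$ to the other qubits. For each $Q$, exactly $2^{e_i}$ vectors $a\in V_{\{i\}}$ satisfy $a+Q\in K$. Since $f$ is balanced,
$$f(K)-f(K^-)\le2^{e_i}p\sum_Q\sum_{a\ne0}f(a+Q)\le2^{e_i}p\,\big(f(K^+)-f(K^-)\big),$$
which is (2).

In both $K^+$ and $K^-$, qubit $i$ has $e_i=r_i$. At every other qubit, $e_j$ cannot decrease and $r_j$ cannot increase. We may therefore argue by induction on the number of qubits with $e_j<r_j$. Write $F(K)=\{i:r_i=2\}$.

**(C) Subspaces with $e_i\ge1$ for all $i\in F(K)$.** We claim that these satisfy
$$f(K)\le(x/b)^{|F(K)|}\,b^{\dim K/2}.\tag{3}$$

Suppose first that $e_i=2$ for all $i\in F=F(K)$. Then $K=V_F\oplus K'$, where $K'$ is supported outside $F$ and uses at most one nonzero Pauli letter at each qubit. The supports of the strings in $K'$ form a binary linear code $C$ of dimension $\dim K-2|F|$. For $R\subseteq[n]\setminus F$, set
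$$G(R)=x^{-|F|}\sum_{P:\ \operatorname{supp}(P)\setminus F=R}f(P).$$
For $S\subseteq[n]\setminus F$ we have $\sum_{R\subseteq S}G(R)=x^{-|F|}f(V_{F\cup S})\le x^{|S|}$. Applying balancedness once at each qubit of $R$, and then (1), gives
$$f(K)\le x^{|F|}\,\Sigma(C,p)\le x^{|F|}\,b^{\dim K/2-|F|}.$$
This is (3).

Otherwise, some qubit has $(e_i,r_i)=(1,2)$. Both $K^+$ and $K^-$ remain in the present class. For $K^+$, the dimension rises by one and $|F|$ does not increase. For $K^-$, the dimension falls by two and $|F|$ falls by at least one. By (2) and induction, $f(K)$ is at most the right-hand side of (3) multiplied by
$$2p\sqrt b+(1-2p)\,\frac bx\cdot\frac1b\le1-\eta.$$

**(D) Arbitrary subspaces.** Let $\alpha(K)$ be the largest dimension of a subspace of $K$ whose strings commute pairwise. We claim that
$$f(K)\le(x/b)^{\alpha(K)}\,b^{\dim K/2}.\tag{4}$$

If $K$ belongs to the class in (C), choose a nonzero single-qubit string of $K$ at each $i\in F(K)$. These are independent and commute, so $|F(K)|\le\alpha(K)$, and (4) follows from (3).

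Otherwise, some qubit has $(e_i,r_i)=(0,2)$. Then $\dim K^\pm=\dim K\pm2$, while $\alpha(K^+)\le\alpha(K)+2$ and $\alpha(K^-)\le\alpha(K)$. By (2) and induction, $f(K)$ is at most the right-hand side of (4) multiplied by
$$p\,(x/b)^2\,b+(1-p)/b\le1-\eta.$$

**(E) Conclusion.** The symplectic form is nondegenerate on $K=\sigma_WV_S$. Thus $\dim K=2|S|$ and $\alpha(K)=|S|$, and (4) reads $f(K)\le x^{|S|}$.

The argument supplies the extra factor $1-\eta$ unless $K=V_F\oplus K'$ as in the first case of (C). In that case $K'$ commutes with all of $K$. Nondegeneracy forces $K'=0$, so $K$ is a coordinate subspace. ∎

## Appendix B: Proof of Theorem 1

**(A) Reduction to a Markov chain.** We use the identity
$$\operatorname{Var}[\mathcal L]=\sum_{P\ne I}c_P^2\ \mathbb E_{\mathcal D}\big[\operatorname{Tr}(\rho\,U^\dagger PU)^2\big].\tag{5}$$
For Pauli rotations this is [1, Theorem 1]. We recall the argument, which also covers Haar-random gates.

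Averaging over the layer $R_d$ annihilates $P\otimes Q$ whenever $P\ne Q$. Indeed, at a qubit where the strings differ, either a Haar-random gate or two consecutive rotations give zero. Taking $Q=I$ shows that first moments vanish as well. Every random gate then sends $P\otimes P$ on average to a mixture of terms $P'\otimes P'$, and the mixture is the same under $\mathcal D$. This proves (5).

Under $\mathcal D$, let $P_t$ be the string arriving at $R_t$ in the Heisenberg picture. Thus $P_d=P$ and $\Delta_P=|P_0|$. Let $M_t$ be the Markov operator of $R_t$, and let $A_t=\mathbb E_{\mathcal D}A_{W_t}$. These operators are doubly stochastic, and $M_t$ preserves supports.

On the three nonzero letters of one qubit, a Haar-random gate acts as the matrix $\Pi_0$ with all entries $1/3$. A rotation about $v$ acts as $\Pi_0+u_vu_v^\top$, where $u_v=(3\delta_v-\mathbf 1)/\sqrt6$. Distinct axes satisfy $u_v^\top u_{v'}=-1/2$. A sequence of $m$ rotations with end axes $v,v'$ therefore acts as
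$$\Pi_0+(-1/2)^{m-1}u_vu_{v'}^\top.$$
Its entries are at most $1/2$ for $m\ge2$, and at most $1/3+1/384<p$ for $m\ge8$. Taking tensor products also gives
$$M_t\Pi=\Pi M_t=\Pi,\qquad\|M_t-\Pi\|\le1/2.\tag{6}$$

**(B) Balanced layers.** Put $f_0(P)=600^{-|P|}$ for $P\ne0$, and $f_0(0)=0$. Let $f_t=M_tA_tf_{t-1}$, so that $f_d(P)=\mathbb E_{\mathcal D}[600^{-\Delta_P}]$ for $P\neq0$.

Every $f_t$ is balanced. For $t\ge1$ this holds because each single-qubit factor of $M_t$ is doubly stochastic with entries at most $p$ on the nonzero letters. Moreover $\|f_0\|_*\le1$, $f_t(0)=0$, and $f_t(V)=f_0(V)\le1.005^n$.

For nonempty proper $S$, Lemma 1 gives
$$f_t(V_S)=\mathbb E_{\mathcal D}\,f_{t-1}(\sigma_{W_t}V_S)\le(1-\eta\kappa_t)\,\|f_{t-1}\|_*\,x^{|S|}.$$
Consequently
$$\|f_t\|_*\le\max\big\{(1-\eta\kappa_t)\|f_{t-1}\|_*,\ (1.005/1.01)^n\big\},$$
and hence $\|f_d\|_*\le e^{-\eta D}$. Balancedness now yields
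$$f_d(P)\le p^{|P|}f_d(V_{\operatorname{supp}P})\le(px)^{|P|}e^{-\eta D}\le e^{-|P|-\eta D}.$$

Finally, condition on $P_0$, with support $S$. The layer $R_0$ produces each string of $V_S$ with probability at most $p^{|S|}$. Also $\sum_{Q\in V_S}\operatorname{Tr}(\rho Q)^2=2^{|S|}\operatorname{Tr}\rho_S^2\le2^{|S|}$. The expectation in (5) is thus at most $\mathbb E_{\mathcal D}[(2p)^{\Delta_P}]$. Since $2p\le600^{-1/17}$, Jensen's inequality bounds it by $f_d(P)^{1/17}$. This proves part (a).

**(C) A comparison inequality.** Let $X_1,\dots,X_d$ be contractions on $\ell^2(V)$ with $\|\Pi X_t\Pi\|\le1-\varepsilon_t$. For arbitrary rotation layers, we claim that
$$\|M_dX_d\cdots M_1X_1M_0\|\le\exp\Big(-\frac1{12}\sum_t\varepsilon_t\Big).\tag{7}$$

Put $\beta=2^{-1/2}$ and $N=\beta I+(1-\beta)\Pi$. By (6), $M_t=N\widetilde M_tN$, where $\widetilde M_t=\Pi+2(M_t-\Pi)$ is a contraction. Expanding both copies of $N$ gives
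$$\|NX_tN\|\le1-(1-\beta)^2\varepsilon_t\le1-\varepsilon_t/12.$$
Multiplying these bounds proves (7).

**(D) Strings of low weight.** Let $B$ be the projector onto functions supported on $\{P:0<|P|\le n/101\}$. It commutes with $\Pi$ and with every $M_t$. Fix $t$ and put $T=\Pi A_t\Pi$.

Let $\mu$ be the largest eigenvalue of $BTT^\top B$, and suppose $\mu>0$. By Perron–Frobenius, it has a nonnegative eigenvector $h$. This vector is a function of the support, satisfies $Bh=h$, and obeys $\mu h\le TT^\top h$ pointwise.

The average of $h(V_{[n]\setminus i})$ over $i$ is at least $(100/101)h(V)=h(V)/x$. The maximum defining $\|h\|_*$ is therefore attained at some nonempty proper $S$. Lemma 1, applied to the inverse Clifford unitaries, gives $\|T^\top h\|_*\le\|h\|_*$. A second application gives
$$\mu\,h(V_S)\le(TT^\top h)(V_S)\le(1-\eta\kappa_t)\|h\|_*x^{|S|}=(1-\eta\kappa_t)\,h(V_S).$$
Hence $\|BTB\|\le\sqrt\mu\le1-\eta\kappa_t/2$.

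For $1\le k\le n$, there are at most $(3en/k)^k$ strings of weight at most $k$. Apply (7), with $X_t=BA_tB$, to their indicator function. We obtain
$$\Pr_{\mathcal D}\big[\Delta_P\le k\ \text{ and }\ |P_t|\le n/101\text{ for all }t\big]\le(3en/k)^{k/2}e^{-\eta D/24}.\tag{8}$$

**(E) Strings of high weight.** Stop the Heisenberg evolution at the first layer where $w=|P_t|>n/101$, and let $S$ be the support of $P_t$. The layer $R_t$ produces each string of $V_S$ with probability at most $2^{-w}$. Condition on all the remaining gates, which form a Clifford map $\sigma$.

The function $Q\mapsto300^{-|Q|}$ is balanced and has $\|\cdot\|_*=1$. Lemma 1 bounds the conditional expectation of $300^{-\Delta_P}$ by
$$2^{-w}\sum_{Q\in\sigma V_S}300^{-|Q|}\le(x/2)^w.$$
By Jensen's inequality, the conditional expectation of $2^{-\Delta_P}$ is at most
$$(x/2)^{w\ln2/\ln300}\le e^{-n/1400}.$$

**(F) Conclusion.** For a product state, averaging over $R_0$ contributes a factor of at most $1/2$ at each qubit in the support of $P_0$. The expectation in (5) is therefore at most
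$$\mathbb E_{\mathcal D}\big[2^{-\Delta_P}\big]\le2^{-k-1}+(3en/k)^{k/2}e^{-\eta D/24}+e^{-n/1400},$$
by (8) and (E). For $k=0$, the middle term is absent.

Put $\ell=\ln(en/D)\ge1$ and $k=\lfloor\gamma_0D/\ell\rfloor$. For a sufficiently small absolute constant $\gamma_0>0$ and $k\ge1$,
$$k\ln(3en/k)\le\gamma_0D\,\big(2+\ln(3/\gamma_0)\big)\le\eta D/24.$$
Each of the three terms is then at most $e^{-\gamma D/\ell}$ for an absolute $\gamma>0$. This proves part (b). ∎

## Appendix C: Proof of Theorem 2

If $W$ does not cross a nonempty proper set $S$, then $\sigma_W$ also maps $V_{S^c}$ to a coordinate subspace, by taking symplectic complements. Up to a permutation of qubits, $T_W$ is then a tensor product, and its singular values are products of those of the factors. It suffices to treat connected $W$. For the gap we may also assume $n\ge300$, since only finitely many symplectic maps remain otherwise.

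Write $\sigma=\sigma_W$ and $T=T_W$. Let $f$ be a real unit eigenvector of $TT^\top$ with eigenvalue $\mu=1-\varepsilon>0$. Then $\Pi f=f$. We compare two constraints on $f$: it is spread out, and it is almost invariant under a large group acting on a bounded set of qubits.

**(A) Eigenvectors are spread out.** Suppose that $1-\eta<\mu^2<1$. The indicator $\delta_0$ has eigenvalue one, so $f(0)=0$. Put $h=f^2$. Jensen's inequality gives $\mu^2h\le TT^\top h$ pointwise.

If $\|h\|_*$ were attained at a proper set $S$, two applications of Lemma 1, as in Appendix B(D), would give $\mu^2\le1-\eta$. It is therefore attained at $[n]$, and $\|h\|_*=x^{-n}$. For every $J\subseteq[n]$ we conclude that
$$f^2(V_{J^c})\le x^{-|J|}.\tag{9}$$

The Fourier transform
$$(\mathcal Ff)(Q)=2^{-n}\sum_P(-1)^{\langle P,Q\rangle}f(P)$$
is orthogonal and commutes with $\Pi$ and $A_W$. Thus (9) also holds for $\mathcal Ff$. If $W$ conserves parity, multiplication by $(-1)^{|P|}$ commutes with these operators too, and (9) holds for $\mathcal F\big((-1)^{|\cdot|}f\big)$.

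**(B) Approximate symmetries.** For $v\neq0$, define the transvection $t_v(P)=P+\langle P,v\rangle v$. Transvections with $|v|=1$ generate all permutations of the nonzero letters at each qubit, and they fix $f$. Hence $\|f\circ t_v-f\|$ depends only on $E=\operatorname{supp}v$. Call $E$ *$r$-good* if this norm is at most $2\cdot3^r\sqrt\varepsilon$.

Call the supports of the strings $\sigma^{-1}a$ with $|a|=1$ the *edges*. The projector $\Pi'=A_W\Pi A_W^{-1}$ satisfies $\|f-\Pi'f\|^2=\varepsilon$, and its range is fixed by each $t_{\sigma^{-1}a}$. Every edge is therefore 0-good.

The edges form a connected hypergraph. Otherwise, every edge lies in $S$ or in $S^c$ for some nonempty proper $S$. The three edges arising from one qubit overlap pairwise, because their strings anticommute, so they lie on the same side. This would make $\sigma V_S$ a coordinate subspace.

We use the following rule.

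> If $E,E'$ are $r$-good and $O\subseteq E\cap E'$ has odd size, then $(E\triangle E')\cup O$ is $(r+1)$-good.

To prove it, choose $v,v'$ with supports $E,E'$ whose letters differ on $O$ and agree on the rest of $E\cap E'$. They anticommute, so $t_{v+v'}=t_vt_{v'}t_v$. The triangle inequality finishes the proof. Taking $E=E'$ shows that every odd subset of an $r$-good set is $(r+1)$-good.

Now let $i,j,k$ be distinct, with $i,j\in E$ and $j,k\in E'$ for $r$-good sets $E,E'$. Then $\{i,j,k\}$ is $(r+2)$-good. Indeed, either $E$ or $E'$ already contains the triple, or the rule with $O=\{j\}$ gives a set containing it.

Call two qubits adjacent if they lie in a common edge. Iterating along paths shows that, if $J$ is a set of $s\ge3$ qubits connected under this adjacency, every triple in $J$ is $2s$-good.

If $W$ does not conserve parity, we obtain one more symmetry. The function $|P|\bmod2$ is a quadratic form whose associated bilinear form is symplectic. Therefore $|\sigma^{-1}P|+|P|\bmod2$ is linear and nonzero, and some edge $E$ has even size. For distinct $j,k\in E$, apply the rule to $E$ and $E\setminus\{k\}$ with $O=\{j\}$. It shows that $\{j,k\}$ is 2-good. In this case we always choose $J$ to contain $j$ and $k$.

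**(C) Exact invariants on $J$.** Let $\Gamma_J$ be generated by the transvections supported on single qubits and triples of $J$, together with those supported on $\{j,k\}$ if parity is not conserved.

Single-qubit transvections act transitively on strings with a given support. A triple that meets the support in one qubit can add its other two qubits. A triple that meets it in two qubits can replace one of them by the third. These moves are reversible, and they connect all nonzero strings in $V_J$ with the same weight parity. A transvection on $\{j,k\}$ connects the two parities.

Every $\Gamma_J$-invariant function therefore has the form $\sum_a\phi_a\otimes f_a$, where the $f_a$ are functions on $V_{J^c}$ and
$$\phi_1=\delta_0,\qquad\phi_2=2^{-s}\mathbf 1,\qquad\phi_3=2^{-s}(-1)^{|\cdot|}$$
are unit vectors in $\ell^2(V_J)$. The term $\phi_3$ is needed only if $W$ conserves parity.

For $\varepsilon=0$, take $J=[n]$. This argument requires only $n\ge3$, and shows that $f$ lies in the span stated in the theorem. Conversely, $\Pi$ and $A_W$ fix that span pointwise. This proves the second assertion.

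**(D) The gap.** Suppose that $1-\eta<\mu^2<1$, and choose $J$ with $s=300$. Let $\bar f$ be the orthogonal projection of $f$ onto the $\Gamma_J$-invariant functions, which is its average over $\Gamma_J$.

Every element of $\Gamma_J$ is a product of at most $|\mathrm{Sp}(600,\mathbb F_2)|$ generators, and every generator moves $f$ by at most $2\cdot3^{600}\sqrt\varepsilon$. Hence
$$\|f-\bar f\|\le C_0\sqrt\varepsilon$$
for an absolute constant $C_0$.

On the other hand, distinct $\phi_a$ have inner product $\pm2^{-s}$, so their Gram matrix is at least $I/2$. It follows that
$$\|\bar f\|^2\le2\sum_a\big\|(\phi_a^\top\otimes I)f\big\|^2.$$
The Fourier transform factorizes over qubits. The summands therefore equal the left-hand side of (9) for $f$, for $\mathcal Ff$ and, when present, for $\mathcal F((-1)^{|\cdot|}f)$. Thus
$$\|\bar f\|^2\le6\cdot1.01^{-300}<1/2.$$
We obtain $\|f-\bar f\|^2>1/2$, and so $\varepsilon>1/(2C_0^2)$.

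Every eigenvalue $\mu<1$ of $TT^\top$ consequently satisfies $\mu\le\max\{\sqrt{1-\eta},\,1-1/(2C_0^2)\}$. This proves the theorem. ∎

**Proof of Corollary 2.** Let $\Lambda$ project onto the span in Theorem 2. The operators $A_W$, $\Pi$ and $M_t$ commute with $\Lambda$ and fix its range. Also $\|\Pi(A_W-\Lambda)\Pi\|\le1-g$. Applying (7) with $X_t=A_W-\Lambda$ gives
$$\|M_dA_W\cdots M_1A_WM_0-\Lambda\|\le e^{-gd/12}.\tag{10}$$

The function $h(Q)=\operatorname{Tr}(\rho Q)^2$ satisfies $h(V)\le2^n$ and $\|h\|_2\le2^{n/2}$. For $P\ne0$, the value $(\Lambda h)(P)$ is the average of $h$ over all nonzero strings, or over the nonzero strings with the parity of $P$. Each such class has at least $(4^n-2^n)/2-1\ge4^{n-1}$ elements. Thus $(\Lambda h)(P)\le2^{2-n}$, and the variance bound follows from (5) and (10).

The second-moment operators of $U$ and of a Haar-random unitary both annihilate $P\otimes Q$ for $P\ne Q$. On the terms $P\otimes P$, the Haar operator is $\Lambda$ when parity is not conserved. The last assertion is then (10). ∎

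## Appendix D: Justification of Circuit Assumptions

**Standard entanglers are connected.** View $\sigma_W$ as an $n\times n$ matrix of $2\times2$ blocks. Suppose that its diagonal blocks are invertible and that its blocks along the edges of some connected graph are nonzero. If $\sigma_WV_S=V_{S'}$, the first property forces $S'=S$, and the second then forces $S=\emptyset$ or $S=[n]$.

Both properties hold for CZ gates on a connected graph. They also hold when CZ or CNOT gates act once along each edge of a spanning tree, in any order and with single-qubit Clifford gates in between. The reason is that a walk in a tree which repeats no edge is the unique path between its endpoints.

For $R_{ZZ}$ gates on a connected graph, the diagonal blocks are invertible at every Clifford point. Any given edge leaving $S$ has a nonzero block with probability $1/2$, so $\kappa_t\ge1/2$.

**Connectivity is needed.** If every $W_t$ is a permutation of qubits and the single-qubit gates are Haar random, then $Z_1$ has variance $1/3$ on the zero state at every depth.

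**A second rotation axis is needed.** Alternate $R_Z$ layers with nearest-neighbour $R_{XX}$ gates on an open chain, so that $\kappa_t\ge1/2$. Under $\mathcal D$, the string $Z_1$ performs an irreducible, aperiodic and doubly stochastic walk on the $n(2n-1)$ quadratic Majorana monomials. Exactly $n$ of them have nonzero expectation in the zero state. The variance therefore tends to $1/(2n-1)$, and no barren plateau appears.
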